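# A short proof of pyramidal solvability for symmetric relaxed Monge matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burkard and Deĭneko proved that the traveling salesman problem has an optimal pyramidal tour whenever its distance matrix is a symmetric relaxed Monge matrix. We obtain this theorem from a stronger statement about paths, whose proof is one induction step: delete the first city. We also revisit the problem of renumbering the cities so as to obtain a relaxed Monge matrix. For arbitrary matrices we repair the proof of the known $O(n^4)$ time bound. For symmetric matrices we give a shorter argument that yields $O(n^3)$.

*Keywords:* Traveling salesman problem; Relaxed Monge matrix; Pyramidal tour; Hamiltonian path; Recognition algorithm

## 1. Introduction

An instance of the traveling salesman problem (TSP) consists of cities $1,\dots,n$ and a real distance matrix $C=(c_{ij})$. A *tour* is a cyclic permutation $\pi$ of the cities, and one asks for a tour of minimum length $\sum_i c_{i\pi(i)}$. The problem is NP-hard, but many conditions on $C$ make it tractable; see the surveys [2,5,7].

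Several of these conditions work by fixing the shape of an optimal tour. Call a sequence of distinct cities *pyramidal* if it first increases and then decreases, where either part may be absent. A tour is pyramidal if listing its cities from city 1 gives such a sequence. Dynamic programming finds a shortest pyramidal tour in $O(n^2)$ time [7]. If every matrix of a class has an optimal tour that is pyramidal, the TSP on that class is called *pyramidally solvable*. The classical example is the class of Monge matrices, defined by $c_{ij}+c_{kl}\le c_{il}+c_{kj}$ for $i<k$ and $j<l$.

Burkard and Deĭneko [1] kept only some of these inequalities. They call $C$ a *relaxed Monge matrix*, or *RM-matrix*, if for every $i$ and all distinct $j,l>i+1$,

$$c_{i,i+1}+c_{jl}\le c_{il}+c_{j,i+1}, \tag{1}$$

$$c_{i+1,i}+c_{jl}\le c_{i+1,l}+c_{ji}. \tag{2}$$

Diagonal entries play no role and are ignored throughout. The main theorem of [1] states that the TSP on symmetric RM-matrices is pyramidally solvable. Its proof uses Van der Veen's tour-improvement technique (see [2,11]). Deineko, Klinz and Woeginger [6] use the same argument for a bipartite analogue, and we know of no simpler one in the literature.

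In Section 2 we prove the theorem, under the same hypotheses, by induction on the number of cities. The exchange of two edges is the one used in [1]. The simplification comes from passing to paths, which removes the improvement procedure and all of its analysis.

In Section 3 we turn to the second result of [1]: in $O(n^4)$ time one can renumber the cities so that $C$ becomes an RM-matrix, or find that this is impossible. The exchange lemma behind this result fails for asymmetric matrices. We give a counterexample, and we prove the same bound for an algorithm that looks one step ahead.

In Section 4 we solve the recognition problem for symmetric matrices in $O(n^3)$ time. In [1] this bound is given for planar Euclidean distances, by an argument about hyperbolas. All running times count arithmetic operations and comparisons.

## 2. Paths and tours for symmetric RM-matrices

Deleting a city from a tour does not leave a tour, but deleting an end of a path leaves a path. We therefore work with *Hamiltonian paths*, that is, sequences containing every city once. The length of a path is the sum of the distances between consecutive cities. For symmetric $C$, reading a path backwards affects neither its length nor whether it is pyramidal.

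**Theorem 2.1.** *Let $C$ be a symmetric RM-matrix. Every Hamiltonian path with an end at city 1 can be replaced by a pyramidal one that has the same ends and is no longer. In particular, some optimal tour is pyramidal.*

**Proof.** We use induction on $n$, the case $n\le2$ being trivial. Read the path from city 1. If city 2 is neither second nor last, reverse the segment from the second city to city 2:

$$(1,\underbrace{l,\dots,2},j,\dots)\quad\longrightarrow\quad(1,\underbrace{2,\dots,l},j,\dots).$$

This keeps the ends, and by (1) it changes the length by $c_{12}+c_{jl}-c_{1l}-c_{j2}\le0$. So we may assume that deleting city 1 leaves a path with an end at city 2. The cities $2,\dots,n$ again carry a symmetric RM-matrix, so by induction we can make this path pyramidal without moving its ends or lengthening it. It stays pyramidal when city 1 is put back in front.

For the last assertion, remove an edge at city 1 from an optimal tour, replace the resulting path, and restore the edge. ∎

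For comparison, the proofs in [1, Theorem 2.1] and [6, Theorem 3.2] work with *valleys*, the cities that are smaller than both of their neighbors in the tour. They repeatedly perform a reversal at the smallest valley $i+1>1$. Besides the change in length, that approach depends on three facts:

- City $i$ has a neighbor larger than $i+1$, so that the reversal is available in one of the two orientations of the tour.
- After the reversal there is no valley among $2,\dots,i+1$, so that the procedure terminates.
- A tour whose only valley is 1 is pyramidal.

The proof above needs none of them, and it also gives the statement for paths. The one computation that remains is inherent in that statement. For $n=4$, the only Hamiltonian paths from 1 to $j\in\{3,4\}$ are $(1,l,2,j)$ and $(1,2,l,j)$, and the assertion for these ends is exactly (1).

Removing cities from the ends of a path is familiar from the dynamic program for pyramidal tours [7], where the paths are pyramidal by definition. Çela, Deineko and Woeginger [3, Corollary 3.4] also use induction on paths that start at city 1, for Demidenko matrices. Their induction rests on a separate improvement procedure, and it allows paths with several peaks.

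The next observation and its proof are from [1]. We need it only in Section 4.

**Proposition 2.2.** *Whether a symmetric matrix is an RM-matrix can be tested in $O(n^2)$ time.*

**Proof.** Put $\Delta_i(j,l)=c_{i,i+1}+c_{jl}-c_{il}-c_{j,i+1}$. By symmetry, both (1) and (2) say that $\Delta_i(j,l)\le0$ for all distinct $j,l>i+1$. If $j,l>i+2$, then

$$\Delta_i(j,l)=\Delta_i(i+2,l)+\Delta_{i+1}(l,j).$$

By downward induction on $i$, it suffices to test the $O(n^2)$ inequalities with $\min\{j,l\}=i+2$. ∎

The complexity of the TSP on asymmetric RM-matrices, posed as an open problem in [1], is not addressed here.

## 3. Recognition for arbitrary matrices

We now drop the symmetry assumption and ask for a renumbering of the cities that turns $C$ into an RM-matrix.

Let $S$ be a set of cities. Call distinct $x,y\in S$ *linked in $S$* if, for all distinct $j,l\in S\setminus\{x,y\}$,

$$c_{xy}+c_{jl}\le c_{xl}+c_{jy},\qquad c_{yx}+c_{jl}\le c_{yl}+c_{jx}. \tag{3}$$

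This relation is symmetric in $x$ and $y$. It is unaffected by transposing $C$ or by adding a constant to a row or column. An ordering $(x_1,\dots,x_m)$ of $S$ is an *RM-ordering* if $x_i$ and $x_{i+1}$ are linked in $\{x_i,\dots,x_m\}$ for each $i<m$. The renumberings we seek are the RM-orderings of all cities.

As in [1], we guess the first city and append linked cities one at a time. According to [1, Lemma 3.1], any linked city may be appended. For asymmetric matrices this is not so. The matrix

$$C=\begin{pmatrix}
*&0&0&0&0&0\\
0&*&0&1&0&0\\
0&0&*&0&0&0\\
0&0&0&*&0&0\\
0&0&-1&0&*&-1\\
0&0&-1&0&-1&*
\end{pmatrix}$$

satisfies (1) and (2). Cities 1 and 4 are linked, since for this pair every left side in (3) is at most 0 and every right side is at least 0. However, city 4 is linked to no city in $\{2,\dots,6\}$. City 2 is excluded by $c_{24}+c_{35}>c_{25}+c_{34}$. Each $z\in\{3,5,6\}$ is excluded by $c_{4z}+c_{j2}>c_{42}+c_{jz}$, where $j\in\{5,6\}\setminus\{z\}$. Hence no RM-ordering begins with $(1,4)$.

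Such an immediate dead end turns out to be the only obstacle.

**Lemma 3.1.** *Let $|S|\ge6$, let $S$ have an RM-ordering that begins with $x$, and let $v$ be linked to $x$ in $S$. Suppose that*

*(a) at least three cities are linked to $x$ in $S$, or*

*(b) $v$ is linked to some city $z$ in $S\setminus\{x\}$.*

*Then $S$ has an RM-ordering that begins with $(x,v)$.*

**Proof.** Let $(x,u,w,\dots)$ be an RM-ordering of $S$. We may assume $u\ne v$, and we show that interchanging $u$ and $v$ gives another RM-ordering.

Both $u$ and $v$ are linked to $x$. For $j\in S\setminus\{x,u,v\}$, condition (3) therefore gives $c_{xu}+c_{jv}\le c_{xv}+c_{ju}$ as well as the opposite inequality. Thus

$$c_{ju}-c_{jv}=c_{xu}-c_{xv}\qquad(j\in S\setminus\{u,v\}). \tag{4}$$

By transposition, $c_{uj}-c_{vj}$ is also independent of $j$. Adding constants first to row and column $v$, and then to the rows and columns outside $\{u,v\}$, we arrange that

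$$c_{ju}=c_{jv}=c_{uj}=c_{vj}=0\qquad(j\in S\setminus\{u,v\}). \tag{5}$$

In case (a), let $t\notin\{u,v\}$ be linked to $x$. Identity (4) holds for the pairs $v,t$ and $u,t$ too, and with (5) it gives $c_{uv}=-c_{xt}=c_{vu}$. The interchange then leaves the matrix on $S$ unchanged, and we are done.

In case (b), the first link of the new ordering holds by assumption. By (5), all links from the third on are preserved. If $w=v$, the second link is preserved as well. So let $w\in R:=S\setminus\{x,u,v\}$. We must show that $v$ and $w$ are linked in $S\setminus\{x\}$.

By (5), a city $y\in R$ is linked to $v$ in this set if and only if, for all distinct $j,l\in R\setminus\{y\}$,

$$c_{jy}\ge c_{jl},\qquad c_{yl}\ge c_{jl},\qquad c_{jy}\ge-c_{vu},\qquad c_{yj}\ge-c_{uv}. \tag{6}$$

The conditions for a link to $u$ are the same with $c_{uv}$ and $c_{vu}$ exchanged, and $w$ satisfies those. Hence only the last two inequalities of (6) remain to be proved for $y=w$. They are transposes of each other, so it suffices to show $c_{jw}\ge-c_{vu}$ for $j\in R\setminus\{w\}$.

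We may assume $z\ne w$. The links $u,w$ and $v,z$ give

$$\begin{aligned}
c_{jw}&\ge c_{jz}\ge-c_{vu}&&\text{if } z\in R\setminus\{j\},\\
c_{jw}&\ge c_{jl}\ge c_{wl}\ge-c_{vu}&&\text{if } z=j,\\
c_{jw}&\ge-c_{uv}\ge c_{wj}\ge-c_{vu}&&\text{if } z=u.
\end{aligned}$$

In the second line, $l$ is any city of $R\setminus\{w,j\}$; one exists because $|S|\ge6$. In the third line, the middle step is $c_{uv}+c_{wj}\le c_{uj}+c_{wv}=0$. ∎

**Theorem 3.2.** *For any $n\times n$ matrix, one can find an RM-ordering of all cities, or determine that none exists, in $O(n^4)$ time.*

**Proof.** All cities linked to $x$ in $S$ can be listed in $O(n^2)$ time. Indeed, the first family in (3) says that

$$c_{jy}-c_{xy}=\max_{l\in S\setminus\{x,j\}}(c_{jl}-c_{xl})\qquad(j\in S\setminus\{x,y\}).$$

The maxima do not depend on $y$, and once they are known each $y$ is tested in $O(n)$ time. The second family is handled by transposition.

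Try each city as the first one. Let $x$ be the city placed last, and let $S$ consist of $x$ and the unplaced cities. While $|S|\ge6$, list the cities linked to $x$ in $S$. If there are at least three, append any of them. Otherwise append one that has a link in $S\setminus\{x\}$, and abandon the attempt if there is none. When $|S|\le5$, finish by enumeration.

Every completed ordering is an RM-ordering. If the current sequence extends to an RM-ordering, then the next city of that ordering is an eligible choice, and by Lemma 3.1 every eligible choice keeps the sequence extendable. So an attempt with a correct first city succeeds. There are $n$ attempts of at most $n$ steps, and each step computes at most three lists. ∎

## 4. Recognition for symmetric matrices

For symmetric matrices, the case to which Theorem 2.1 applies, Lemma 3.1 is not needed. The next city can be read off from row sums. For $x\in S$ and $y\in S\setminus\{x\}$, put

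$$q(y)=(|S|-2)\,c_{xy}-\sum_{j\in S\setminus\{y\}}c_{jy}.$$

Up to a term independent of $y$, this is the selection criterion of the neighbor-joining method in phylogenetics [9,10]. Its connection with four-point inequalities is well known there; see [8]. Sums of four-point inequalities are also used to select cities in the recognition of permuted Demidenko matrices [4].

**Lemma 4.1.** *Let $C$ be symmetric, and let $S$ have an RM-ordering that begins with $x$. If $v$ minimizes $q$ on $S\setminus\{x\}$, then $S$ has an RM-ordering that begins with $(x,v)$.*

**Proof.** Let $(x,u,\dots)$ be an RM-ordering, and assume $u\ne v$. Then

$$0\ge q(v)-q(u)=\sum_{j\in S\setminus\{x,u,v\}}\bigl(c_{xv}+c_{ju}-c_{xu}-c_{jv}\bigr).$$

Every term is nonnegative because $x$ and $u$ are linked, so every term is zero. Hence $c_{jv}-c_{ju}$ has the same value for all $j\in S\setminus\{u,v\}$. Subtract this value from row $v$ and from column $v$. This affects no link, and the resulting matrix on $S$ is invariant under interchanging $u$ and $v$. So the interchange gives an RM-ordering. ∎

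**Theorem 4.2.** *For a symmetric $n\times n$ matrix, one can find an RM-ordering of all cities, or determine that none exists, in $O(n^3)$ time. If one exists, an optimal tour can be found within the same bound.*

**Proof.** For each first city, build an ordering by repeatedly appending a minimizer of $q$, where $x$ is the city placed last and $S$ consists of $x$ and the unplaced cities. When a city leaves $S$, all the sums in $q$ are updated in $O(n)$ time. Building the ordering and testing it by Proposition 2.2 thus take $O(n^2)$ time. By Lemma 4.1, the test succeeds whenever some RM-ordering begins with the chosen city. After renumbering, a shortest pyramidal tour is optimal by Theorem 2.1, and it can be computed in $O(n^2)$ time [7]. ∎

In particular, the cubic bound holds for Euclidean distance matrices in every dimension.
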